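# Is the IMU Banana Gaussian? Handedness of Preintegration Errors and a Retraction that Improves on the Exponential of $SE_2(3)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of a preintegrated IMU factor is commonly modeled as a Gaussian in the exponential coordinates of $SE_2(3)$. We ask for which motions this model remains correct beyond linearization, and whether better coordinates exist. Noises are assumed white and biases known. For isotropic gyro noise, we compute exactly a weighted mean of the determinant of the orientation, velocity and position errors, expressed in a suitable freely falling frame. It is positive for every motion except free fall, provided the attitude variance per axis is at most $1/2$ rad². Consequently, outside free fall, no choice of covariance brings the model closer to the true law than order $\varepsilon$ in total variation as the noise amplitude $\varepsilon$ tends to zero. We give a quadratic correction of the exponential, preintegrated along with the covariance, that achieves $O(\varepsilon^2)$. In a limit of long, gravity-dominated preintegration with isotropic noises, the normalized squared error equals $1+\lambda^2/15$ on $SO(3)\times\mathbb R^6$, $1+\lambda^2/180$ on $SE_2(3)$, and $1+\lambda^2/4900$ with the correction, for an explicit parameter $\lambda$. As $\lambda\to0$, the last constant is optimal among volume-preserving coordinates.

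## I. Introduction

This paper determines how far the uncertainty of a preintegrated Inertial Measurement Unit (IMU) factor is from a concentrated Gaussian, and shows how to remove the leading discrepancy.

Brossard, Barrau, Chauchat and Bonnabel [1] represent the factor as $\hat\Upsilon\exp(\xi)\in SE_2(3)$ with $\xi$ Gaussian. They show that noise-free propagation preserves this form, compute the covariance to fourth order, and find in simulation that the model is more consistent than the $SO(3)\times\mathbb R^6$ model of [2]. Exactness under noise-free propagation concerns an *initial* error. A preintegrated factor has none, since all its uncertainty enters along the way. It is therefore natural to ask whether the exponential is the right retraction for a factor.

We assume white noises and known biases throughout. The results are the following.

1. For isotropic gyro noise of density $\sigma$ over a duration $T$ with $\sigma^2T\le1/2$, the three error vectors form a right-handed triple on average, in a precise weighted sense, unless the IMU is in free fall (Theorem 1).
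2. For small noise, we find the distance from the true law to the best model that is symmetric in exponential coordinates and centered within a quarter turn of $\hat\Upsilon$. For isotropic noises, its first-order term vanishes exactly in free fall (Theorem 2).
3. We construct a retraction that removes this term for any nondegenerate noise covariances. For isotropic noises, its error bound is uniform over motions with a given bound on the specific force (Theorem 3).
4. In a gravity-dominated limit with isotropic noises, $SE_2(3)$ divides the excess Normalized Estimation Error Squared (NEES) of [2] by 12, and the new retraction divides it again by $245/9\approx27$ (Theorem 4).

### A. Relations with Moment Propagation on Lie Groups

The idea that "banana" distributions are nearly Gaussian in exponential coordinates is developed in [3]. Higher-order covariance formulas appear in [4], [5], and are adapted to IMUs in [1]. Exact but non-closed equations for higher moments are given in [6]. The recent preprint [7] computes a leading third central moment on matrix Lie groups and the gap it leaves in a Gaussian closure.

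Skewness is thus known to be possible. What we add is that one component of it has a sign for IMUs, so that no maneuver cancels it. We also obtain bounds on the whole law, and exact consistency constants.

### B. Links with Other Existing Work

The equivariant preintegration of [8] improves on [1] by coupling biases to the navigation error. When biases and time are known, its error is again a linear image of the $SE_2(3)$ logarithm, so our lower bound applies to it.

Several tools are borrowed. Removing skewness by a quadratic change of variable goes back to Cornish and Fisher [9], and quadratically bent Gaussians are used for orbits in [10]. Lemma 1 is a special case of the expansions of Watanabe and Yoshida [11], [12]. Conditioning iterated integrals on polynomial coefficients of Brownian motion is used for numerical integration in [13].

### C. Organization of the Paper

Section II collects the tools and Section III rewrites the IMU error. Section IV proves the handedness formula and the lower bound. Section V introduces the retraction, and Section VI treats long preintegration.

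## II. Mathematical Preliminaries

### A. The Group of Extended Poses

The product on $SE_2(3)$ is $(R,v,p)(R',v',p')=(RR',v+Rv',p+Rp')$. For $\xi=(\phi,\nu,\rho)\in\mathbb R^9$,
$$\exp\xi=(\exp\phi,\ J_\phi\nu,\ J_\phi\rho),$$
$$[\xi,\xi']=(\phi\times\phi',\ \phi\times\nu'+\nu\times\phi',\ \phi\times\rho'+\rho\times\phi').$$
With $\theta=|\phi|\le\pi$, the left Jacobian of $SO(3)$ satisfies
$$J_\phi\phi=\phi,\quad J_\phi\phi_\times=\exp\phi-I,\quad \det J_\phi=\frac{2(1-\cos\theta)}{\theta^2},\quad J_\phi^{-1}=I-\tfrac12\phi_\times+O(\theta^2).\tag{1}$$

### B. Small Perturbations of a Gaussian

We write $d(Y,Y')$ for the total variation distance between the laws of $Y$ and $Y'$, that is, the largest difference between the probabilities they give to an event.

For random variables, $O(\cdot)$ is meant in every Malliavin–Sobolev norm, unless $L^p$ is specified. We use the following standard facts [11]. The solution of a linear stochastic differential equation with bounded deterministic coefficients and small noise expands in iterated integrals, with a remainder of the next order, uniformly in time. Such expansions are preserved by integration and by smooth maps with polynomially bounded derivatives.

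Whenever we expand a logarithm, we replace the $SO(3)$ logarithm by a smooth map, of norm at most $\pi$, that agrees with it near $I$. This affects an event whose probability is smaller than every power of the attitude noise amplitude.

**Lemma 1.** *Let $X\sim\mathcal N(0,\Sigma)$ be a nondegenerate vector of Wiener integrals. Let $F=X+\varepsilon V+O(\varepsilon^2)$ with $V=O(1)$, and suppose $m(x)=\mathbb E[V\mid X=x]$ is a polynomial. Put*
$$h(x)=x^T\Sigma^{-1}m(x)-\operatorname{div}m(x).\tag{2}$$
*Then, uniformly over measurable $|\varphi|\le1$,*
$$\mathbb E\varphi(F)=\mathbb E[\varphi(X)(1+\varepsilon h(X))]+O(\varepsilon^2).$$
*The constant depends only on the dimension and on the bounds for $V$ and the remainder after multiplication by $\Sigma^{-1/2}$.*

A proof is in Appendix A. For polynomial $\varphi$, Gaussian integration by parts also gives
$$\mathbb E[\varphi(X)h(X)]=\mathbb E[\nabla\varphi(X)\cdot V].\tag{3}$$

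## III. The Preintegration Error Revisited

### A. Noise Model

Let $\omega,a$ be the bias-corrected measurements on $[0,T]$, viewed as given bounded measurable functions. The true increment $\Upsilon=(R_T,v_T,p_T)$ is obtained from
$$dR=R(\omega\,dt+\circ\,dn^\omega)_\times,\qquad dv=R(a\,dt+dn^a),\qquad dp=v\,dt,$$
started at the identity. Here $\circ$ denotes Stratonovich integration, and $n^\omega,n^a$ are independent Brownian motions with positive definite covariance rates $N_\omega,N_a$. This is the continuous-time form of the noise model of [1].

The noises are *isotropic* when $N_\omega=\sigma^2I$ and $N_a=\sigma_a^2I$. Hats denote the noise-free solution, and *free fall* means $a=0$ almost everywhere. The same $\Upsilon$ serves on flat and rotating Earth [1, Sec. VI], so our results cover both.

### B. Error in the Chord Frame

Put $f=\hat Ra$ and
$$y_t=\hat p_t-\frac tT\hat p_T,\qquad q_t=y_t+(T-t)\dot y_t .$$
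Then $y$ is the nominal position in the freely falling frame where the IMU starts and ends at the origin. We have $\ddot y=f$ and $\dot q=(T-t)f$. In particular, $y\equiv0$ exactly in free fall.

With $H=(\hat R_T,\dot y_T,0)$, define
$$E=H(\hat\Upsilon^{-1}\Upsilon)H^{-1},\qquad \xi=(\phi,\nu,\rho)=\log E .$$
Thus $\xi$ is the error of [1] multiplied by the fixed matrix $\operatorname{Ad}_H$. Writing $C_t=R_t\hat R_t^T$ and multiplying out gives $E=(C_T,\tilde v,\tilde p)$, where
$$\tilde v=v_T-\hat v_T-(C_T-I)\dot y_T,\qquad \tilde p=p_T-\hat p_T.\tag{4}$$

Extend $y$ by zero outside $[0,T]$. Its second distributional derivative is the vector measure $\mu=f\,dt+\dot y_0\delta_0-\dot y_T\delta_T$, and (4) becomes
$$\tilde v=\int C_t\,d\mu_t+\int_0^TR\,dn^a,\qquad \tilde p=\int(T-t)C_t\,d\mu_t+\int_0^T(T-t)R\,dn^a.\tag{5}$$
We have $dC=C\circ(\hat R\,dn^\omega)_\times$. Integrating (5) by parts shows that $E$ is the value at time $T$ of the solution of $dE_t=E_t\circ d\eta_t^\wedge$, $E_0=I$, with
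$$d\eta=\big(\hat R\,dn^\omega,\ \ \dot y\times\hat R\,dn^\omega+\hat R\,dn^a,\ \ q\times\hat R\,dn^\omega+(T-t)\hat R\,dn^a\big).\tag{6}$$

Let $\Sigma_t=\operatorname{cov}\eta_t$. The matrix $\Sigma=\Sigma_T$ is the linearized covariance, called "second-order" in [1]. It is positive definite. Indeed, a null vector $(\ell_1,\ell_2,\ell_3)$ must satisfy $\ell_2+(T-t)\ell_3=0$ for all $t$, and then $\ell_1=0$.

### C. Expansion of the Error

Multiply both noises by $\varepsilon$, keeping $\eta$ and $\Sigma$ for the unscaled quantities. Expanding $E$ and its logarithm gives
$$\xi=\varepsilon X+\varepsilon^2V+O(\varepsilon^3),\qquad X=\eta_T,\qquad V=\tfrac12\int_0^T[\eta_t,d\eta_t].\tag{7}$$
The conditional mean of $V$ given $X=x$ is
$$m(x)=\mathcal B(\Sigma^{-1}x)-\mathbb E\,\mathcal B(\Sigma^{-1}X),\qquad \mathcal B(\ell)=\tfrac12\int_0^T[\Sigma_t\ell,\dot\Sigma_t\ell]\,dt.\tag{8}$$
To see this, weight the probability by $e^{\ell\cdot X-\ell^T\Sigma\ell/2}$. By the Cameron–Martin formula, $\eta_t$ is shifted by $\Sigma_t\ell$. Both $V$ and $m(X)$ then have mean $\mathcal B(\ell)$. These weights span a dense subspace of the square-integrable functions of $X$, which proves (8).

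From now on $h$ is the polynomial (2) built from (8). It is odd and of degree at most three. By (3), $\mathbb E[h(X)X]=\mathbb EV=0$.

## IV. Handedness of IMU Errors

### A. An Exact Formula

Define the *handedness* of the error as $\chi=\frac12\tilde p^T(C_T-C_T^T)\tilde v$. By (1),
$$\chi=\frac{2\sin\theta\,(1-\cos\theta)}{\theta^3}\,\det(\phi,\nu,\rho).\tag{9}$$
The weight is positive for $\theta<\pi$ and equals $1+O(\theta^2)$. Since $\chi$ is odd in $\xi$, every centered Gaussian in exponential coordinates gives it mean zero.

**Theorem 1.** *Let $N_\omega=\sigma^2I$, with $N_a$ arbitrary. For all signals $\omega,a$,*
$$\mathbb E\chi=\sigma^4e^{-\sigma^2T}\Big(9\int_0^T|y_t|^2dt-\sigma^2\iint\gamma(\sigma^2|t-s|)\,y_s\cdot y_t\,ds\,dt\Big),\tag{10}$$
*where $\gamma(x)=\frac16\big(40(2-x)e^{-2x}+(x+4)e^x\big)$. In particular, if $\sigma^2T\le1/2$, then*
$$\mathbb E\chi\ge2\sigma^4e^{-\sigma^2T}\int_0^T|y_t|^2dt,$$
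*which is positive unless the IMU is in free fall.*

*Proof.* Given the gyro noise, the two accelerometer integrals in (5) are centered, with symmetric cross-covariance $\int(T-t)RN_aR^Tdt$. Since $C_T-C_T^T$ is skew-symmetric, they do not contribute. Hence
$$\mathbb E\chi=\tfrac12\iint(T-s)\,d\mu_s^T\,\mathbb E\big[C_s^T(C_T-C_T^T)C_t\big]\,d\mu_t.\tag{11}$$

By isotropy, $C$ is a Brownian motion on $SO(3)$ whose law is invariant under conjugation. The character of the irreducible representation of dimension $2j+1$ has mean $(2j+1)e^{-j(j+1)\sigma^2t/2}$ at $C_t$. Also, $\operatorname{tr}(C^2)=1+2\cos2\theta$ is the character $j=2$, minus the character $j=1$, plus one. Therefore
$$\mathbb EC_t=e^{-\sigma^2t}I,\qquad \mathbb E[C_t^2]=\tfrac13\big(5e^{-3\sigma^2t}-3e^{-\sigma^2t}+1\big)I.$$

For $s\le t$, write $C_s=P$, $C_t=PQ$ and $C_T=PQS$ with independent increments $P,Q,S$. Then
$$C_s^T(C_T-C_T^T)C_t=QSPQ-P^TS^T.$$
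Averaging first over $P,S$ and then over $Q$, its mean is $\alpha(s,t)I$, where
$$\alpha(s,t)=\tfrac13e^{-\sigma^2T}\big(5e^{-2x}-3-2e^x\big),\qquad x=\sigma^2(t-s).$$
Transposition gives $\alpha(t,s)=-\alpha(s,t)$. Symmetrizing (11) in $s$ and $t$ yields
$$\mathbb E\chi=\frac{e^{-\sigma^2T}}{4\sigma^2}\iint\psi(\sigma^2|t-s|)\,d\mu_s\cdot d\mu_t,\qquad \psi(x)=\tfrac x3\big(5e^{-2x}-3-2e^x\big).$$

Now $\psi(x)=-4x^2+3x^3+O(x^4)$ and $\psi''''=-4\gamma$. As distributions,
$$\frac{d^4}{du^4}\psi(\sigma^2|u|)=36\sigma^6\delta_0-4\sigma^8\gamma(\sigma^2|u|).$$
Since $\mu=y''$, two integrations by parts in each variable give (10).

On $[0,1/2]$, the function $\gamma$ is positive and convex, with $\gamma(0)=14$ and $\gamma(1/2)<5$. By Cauchy–Schwarz, the second term inside the parentheses of (10) is at most $14\sigma^2T\int|y|^2\le7\int|y|^2$ in absolute value. ∎

**Remark 1 (Role of the Extended Pose).** The obstruction needs both velocity and position. Suppose the noises are isotropic and $\dot y_{T-t}=\dot y_t$. The first six components of (6) then have a covariance rate invariant under $t\mapsto T-t$. The inverse of the error is driven by the reversed and negated increments. Hence $(C_T,\tilde v)\in SE(3)$ has the same law as its inverse, however large the motion.

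### B. Distance to Concentrated Gaussians

Call *symmetric model* any law for $E$ of the form $M\exp\zeta$, where $\zeta$ and $-\zeta$ have the same law, and $M$ is deterministic with rotation angle at most $\pi/2$. Both may depend on the signals and on $\varepsilon$. This includes concentrated Gaussians with second-order, fourth-order or Monte-Carlo covariance, as well as their heavy-tailed symmetric variants.

**Theorem 2.** *Fix the signals and $N_\omega,N_a$, and multiply the noises by $\varepsilon\to0$. Then*
$$\inf_{\text{symmetric models}}d(E,M\exp\zeta)=\kappa\varepsilon+O(\varepsilon^2),\qquad \kappa=\tfrac12\min_{b\in\mathbb R^9}\mathbb E|h(X)-b\cdot X|,$$
*and a concentrated Gaussian attains this value up to $O(\varepsilon^2)$. If $N_\omega=\sigma^2I$, then $\kappa>0$ outside free fall. If both noises are isotropic, then $\kappa=0$ exactly in free fall.*

*Proof.* *Upper bound.* Take $M=\exp(\varepsilon^2\Sigma b)$ and $Y=M^{-1}E$. By (7),
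$$\varepsilon^{-1}\log Y=X+\varepsilon(V-\Sigma b)+O(\varepsilon^2).$$
By Lemma 1, up to $O(\varepsilon^2)$ in total variation, this vector has density $1+\varepsilon(h(x)-b\cdot x)$ relative to $\mathcal N(0,\Sigma)$. As $h$ is odd and $\log Y^{-1}=-\log Y$, we get, uniformly for bounded $b$,
$$d(Y,\exp\varepsilon X)=\tfrac\varepsilon2\,\mathbb E|h(X)-b\cdot X|+O(\varepsilon^2),$$
$$d(Y,Y^{-1})=\varepsilon\,\mathbb E|h(X)-b\cdot X|+O(\varepsilon^2).\tag{12}$$
The first identity gives the upper bound.

*Lower bound.* It now suffices to consider models at distance $O(\varepsilon)$. For such a model, $Y=M^{-1}E$ satisfies
$$d(Y,Y^{-1})\le2\,d(E,M\exp\zeta)=O(\varepsilon).\tag{13}$$
We show that $M$ has the form used above.

Choose a fixed $r$ such that $\mathcal U=M^{-1}\exp\{|x|\le r\varepsilon\}$ contains $Y$ with probability at least $3/4$. By (13), $\mathcal U$ meets $\mathcal U^{-1}$. Thus $M^{-1}e^x=e^{-x'}M$ for some $|x|,|x'|\le r\varepsilon$, and
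$$(M^{-1}e^x)^2=e^{-x'}e^x=I+O(\varepsilon).$$
The rotation part of $M^{-1}e^x$ has angle at most $2\pi/3$, so this forces its angle to be $O(\varepsilon)$. Squaring then multiplies its translation parts by a matrix close to $2I$, so they are also $O(\varepsilon)$. Hence $M=\exp(\varepsilon u)$ with $u$ bounded.

It follows that
$$\varepsilon^{-1}\log Y+u=X+\varepsilon\big(V-\tfrac12[u,X]\big)+O(\varepsilon^2).$$
By Lemma 1 and (13), the laws $\mathcal N(-u,\Sigma)$ and $\mathcal N(u,\Sigma)$ are at distance $O(\varepsilon)$. Therefore $u=\varepsilon\Sigma b$ with $b$ bounded, and (12), (13) give the lower bound.

*Positivity.* Let $N_\omega=\sigma^2I$, and write $\det X$ for the determinant of the three blocks of $X$. By (7), (9) and (3),
$$\mathbb E\chi=\varepsilon^4\,\mathbb E[h(X)\det X]+O(\varepsilon^5).$$
Comparing with (10) at noise density $\varepsilon\sigma$ gives
$$\mathbb E[h(X)\det X]=9\sigma^4\int_0^T|y|^2dt.$$
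If $\kappa=0$, then $h$ is linear. Being orthogonal to linear functions, it vanishes, and so does $y$.

Conversely, in free fall with isotropic noises, $(\tilde v,\tilde p)$ is independent of $C_T$ and its law is invariant under simultaneous orthogonal transformations. Since $C_T$ and $C_T^T$ have the same law, so do $E$ and $E^{-1}$. Thus $\kappa=0$. ∎

## V. Preintegration with a Corrected Exponential

### A. Proposed Retraction

Theorem 2 shows that tuning the covariance cannot remove the defect. We keep $\Sigma$ and change the coordinates instead. With $m$ computed from (8) at the actual noise level, the proposed model and residual are
$$E\approx\exp\big(X+m(X)\big),\quad X\sim\mathcal N(0,\Sigma),\qquad\qquad e=\xi-m(\xi).\tag{14}$$
The constant term of $m$ shifts the center and its quadratic term bends the coordinates. The factor-graph cost is $e^T\Sigma^{-1}e$. Being a conditional mean, $m$ transforms covariantly under linear changes of error coordinates, so (14) can be used directly in the coordinates of [1].

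The correction can be preintegrated without knowing the state. In those coordinates, the errors of two consecutive intervals compound as $\exp(A\xi')\exp(\xi'')$, where $A$ is the transition matrix of [1, Sec. IV]. The Baker–Campbell–Hausdorff formula gives
$$X=AX'+X'',\qquad V=AV'+V''+\tfrac12[AX',X''].$$
Taking weighted means as in the proof of (8), we obtain the exact rules
$$\Sigma=A\Sigma'A^T+\Sigma'',\qquad \mathcal B(\ell)=A\mathcal B'(A^T\ell)+\mathcal B''(\ell)+\tfrac12\big[A\Sigma'A^T\ell,\ \Sigma''\ell\big].$$
The quadratic map $\mathcal B$ has at most $9\times45$ coefficients, whatever the duration.

### B. Accuracy

For isotropic noises and an acceleration scale $g>0$, set
$$\delta=\sigma\sqrt T,\qquad \lambda=g\sigma^2T^{3/2}/\sigma_a.\tag{15}$$

**Theorem 3.**

*(i) In the setting of Theorem 2, for any positive definite $N_\omega,N_a$, the model (14) is within $O(\varepsilon^2)$ of the law of $E$ in total variation. The residual $e$ is within $O(\varepsilon^2)$ of the centered Gaussian with the linearized covariance.*

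*(ii) For isotropic noises and all signals with $|a|\le g$, both distances are at most $c(\delta+\lambda)^2$, where $c$ is an absolute constant.*

*Proof.* (i) Lemma 1 assigns the same polynomial $h$ to $\xi/\varepsilon$ and to $X+\varepsilon m(X)$. Moreover,
$$e/\varepsilon=X+\varepsilon(V-m(X))+O(\varepsilon^2),$$
and the polynomial assigned to this vector is zero.

(ii) We may assume $\delta+\lambda\le1$. Choose units with $T=\sigma_a=1$, so that $g=\lambda/\delta^2$. The processes $W=\delta^{-1}\int\hat R\,dn^\omega$ and $B=\int\hat R\,dn^a$ are independent standard Brownian motions, and $dC=\delta\,C\circ dW_\times$. Let $L_k$ be the orthonormal Legendre polynomials on $[0,1]$, and put
$$r_k=\int_0^1L_k(C_t-I)f\,dt+\int_0^1L_kC_t\,dB_t,\qquad k=0,1.\tag{16}$$
Then $r_0=v_T-\hat v_T$ and $r_1=\sqrt3(r_0-2\tilde p)$. By (1) and (4), $\xi$ is a fixed invertible linear image of
$$(\phi,\ J_\phi^{-1}r_0,\ J_\phi^{-1}r_1).\tag{17}$$
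We work in these coordinates, where
$$X=\Big(\delta W_1,\ \Big(\delta\int_0^1 L_kW_t\times f\,dt+\int_0^1 L_k\,dB\Big)_{k=0,1}\Big).$$

The norm $|\Sigma^{-1/2}x|$ is the least $L^2$ norm of a pair $(\dot W,\dot B)$ that produces $x=(x^\phi,x^r)$ in this formula. Choose $\dot W=x^\phi/\delta$, and choose $\dot B$ as a combination of $L_0,L_1$ to match $x^r$. This gives
$$|\Sigma^{-1/2}x|\le2\big((\delta^{-1}+\lambda\delta^{-2})|x^\phi|+|x^r|\big).\tag{18}$$

The equation for $C$ does not involve the signals, and $|f|\le\lambda/\delta^2$. Expanding (16) and (17) therefore gives the following bounds, with absolute constants.

| | rotation part | translation parts |
|---|---|---|
| quadratic term $V$ | $O(\delta^2)$ | $O(\delta+\lambda)$ |
| remainder | $O(\delta^3)$ | $O(\delta(\delta+\lambda))$ |

By (18), after whitening, $V=O(\delta+\lambda)$ and the remainder is $O((\delta+\lambda)^2)$. The whitened polynomial $m$ has coefficients $O(\delta+\lambda)$, because conditioning contracts $L^2$. The argument of (i) now applies with $\varepsilon=\delta+\lambda$. ∎

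### C. The Mean and Covariance Are Not Enough

**Proposition 1.** *For isotropic noises, there are two signals with the same $\hat\Upsilon$ and $\Sigma$ whose error laws are at distance at least $c'\varepsilon$ for small $\varepsilon$, with $c'>0$. Hence no model determined by $(\hat\Upsilon,\Sigma)$ has accuracy $o(\varepsilon)$ for all signals.*

*Proof.* Take $y$ smooth and compactly supported in $(0,T)$, with $\int y\,dt=0$ and $j:=\int ty\,dt\ne0$. Use $\omega=0$ and $a=\pm\ddot y$. Both signals give $\hat\Upsilon=H=I$. The blocks of $\Sigma$ that are odd in $y$ involve only $\int\dot y=0$ and $\int q=2\int y=0$, so the covariances agree.

The cubic part of $h(\Sigma\ell)$ is $\ell\cdot\mathcal B(\ell)$. For $\ell=(\ell_1,0,\ell_3)$, formula (6) gives
$$\ell\cdot[\dot\Sigma_s\ell,\dot\Sigma_t\ell]=\pm\sigma^4\,\ell_3\cdot\big(\ell_1\times((q_t-q_s)\times\ell_1)\big)+O(|\ell_3|^2).$$
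Since $\iint_{s<t}(q_t-q_s)=\int(2t-T)q_t\,dt=6j\ne0$, the two polynomials $h_\pm$ differ. By Lemma 1, the distance between the laws is $\frac\varepsilon2\mathbb E|h_+(X)-h_-(X)|+O(\varepsilon^2)$. ∎

## VI. Consistency of Long Preintegration

### A. Comparison of the Three Retractions

Assume isotropic noises, and write
$$\hat v_t=gt\,e_3+u_t .$$
For a vehicle on flat Earth, $g$ is the magnitude of gravity, $e_3$ is the upward direction and $u_t$ is the change of velocity since time zero. The rotations of the vehicle are arbitrary. We consider the *gravity-dominated limit*
$$\delta\to0,\qquad \lambda>0\ \text{fixed},\qquad \frac{\sigma}{\sigma_a}\sup_t|u_t|\to0.\tag{19}$$
The attitude error is then small, but its quadratic effect on the vertical channel is comparable to the accelerometer noise.

As in [1], the NEES of a residual $e$ is $\frac19\mathbb E[e^T\Sigma^{-1}e]$, where $\Sigma$ is its linearized covariance. The target value is one.

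**Theorem 4.** *For isotropic noises, in the limit (19), the NEES converges to the following values.*

| retraction | limit of the NEES |
|---|---|
| $SO(3)\times\mathbb R^6$ [2] | $1+\lambda^2/15$ |
| $SE_2(3)$ exponential [1] | $1+\lambda^2/180$ |
| corrected exponential (14) | $1+\lambda^2/4900$ |

*Let $Y$ be the limit of the whitened $SE_2(3)$ error. Over all volume-preserving diffeomorphisms $\Psi$ of $\mathbb R^9$,*
$$\inf_\Psi\tfrac19\mathbb E|\Psi(Y)|^2=1+\frac{\lambda^2}{4900}+o(\lambda^2)\qquad(\lambda\to0).\tag{20}$$

Some constraint on $\Psi$ is needed, since rescaling alone can give the NEES any value; see [14].

*Proof.* We use the units and notation of (16). The error of [2] is a fixed invertible linear image of $(\phi,r_0,r_1)$, and that of [1] is such an image of (17). The NEES is invariant under these maps.

*1) Limit laws.* Integration by parts shows that $\int L_k(C_t-I)\,du_t$ is $O(\delta\sup|u|)=o(1)$ in every $L^p$. The same holds for its terms of first and second order in the noise. We may thus take $f=\lambda\delta^{-2}e_3$.

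Divide $\phi$ by $\delta$ and the four horizontal translation coordinates by $\lambda/\delta$. For both errors, these seven coordinates converge in every $L^p$ to $W_1$ and $\int L_kW_t\times e_3\,dt$, $k=0,1$. The limit is an invertible linear image of the standard Gaussian vector
$$Z=\Big(W_1^3,\ \Big(\int_0^1 L_j\,dW^i\Big)_{i=1,2;\ j=0,1,2}\Big).$$

For the two vertical coordinates, let $w=(W^1,W^2)$ and $N_k=\int L_k\,dB^3$. The vector $N=(N_0,N_1)$ is standard Gaussian and independent of $W$. In every $L^p$,
$$e_3\cdot(C_t-I)e_3=-\tfrac12|(C_t-I)e_3|^2=-\tfrac12\delta^2|w_t|^2+O(\delta^3),$$
$$e_3\cdot(J_\phi^{-1}-I)r_k=-\tfrac12e_3\cdot(\phi\times r_k)+O(\delta)\longrightarrow\tfrac\lambda2\int_0^1 L_k\,w_1\cdot w_t\,dt .$$
Hence the linear term converges to $(Z,N)$, and the errors converge to $(Z,N+\lambda z')$ for [2] and $(Z,N+\lambda z)$ for [1], where
$$z'_k=-\tfrac12\int_0^1 L_k|w_t|^2dt,\qquad z_k=\tfrac12\int_0^1 L_k\,w_t\cdot(w_1-w_t)\,dt .$$

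The same computation shows that the rescaled quadratic term $V$ of (17) converges in $L^2$ to $(0,\lambda z)$. Now $m(X)$ is the projection of $V$ onto polynomials of degree at most two in $X$. The limit of $X$ is nondegenerate, so the coefficients of $m$ converge. The limiting polynomial is $(0,\lambda\mathbb E[z\mid Z])$, which involves only the first seven coordinates. Since the error converges in $L^4$, the residual (14) converges in $L^2$ to
$$(Z,\ N+\lambda z''),\qquad z''=z-\mathbb E[z\mid Z].$$
The three limits of the NEES are therefore $1+\frac{\lambda^2}9\mathbb E|\cdot|^2$, evaluated at $z'$, $z$ and $z''$. Appendix B gives
$$\mathbb E|z'|^2=\frac35,\qquad \mathbb E|z|^2=\frac1{20},\qquad \mathbb E|z''|^2=\frac9{4900}.\tag{21}$$

*2) Optimality.* The new residual is a shear of $Y=(Z,N+\lambda z)$, which gives the upper bound in (20).

The differential entropy of $Y$ exceeds that of $\mathcal N(0,I_9)$ by the conditional mutual information $\mathsf I=\mathsf I(z;N+\lambda z\mid Z)$. The map $\Psi$ preserves entropy, and an isotropic Gaussian maximizes entropy at a given second moment. Hence
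$$\tfrac19\mathbb E|\Psi(Y)|^2\ge e^{2\mathsf I/9}\ge1+\tfrac29\mathsf I .$$
For a square-integrable vector $U$ and an independent standard Gaussian $N$, it is known [15] that
$$\mathsf I(U;N+\lambda U)=\tfrac12\lambda^2\operatorname{tr}\operatorname{cov}U+o(\lambda^2).$$
Apply this conditionally on $Z$. Fatou's lemma gives $\liminf_{\lambda\to0}\mathsf I/\lambda^2\ge\frac12\mathbb E|z''|^2$, and (20) follows. ∎

### B. Numerical Example

The simulations of [1], [2] use $\sigma=7\cdot10^{-4}$ and $\sigma_a=1.9\cdot10^{-2}$ in SI units. Then $\sigma_a/\sigma\approx27$ m/s and $\lambda\approx(T/250\,\mathrm s)^{3/2}$. The limit formulas reach a NEES of $1.1$ after about 5 minutes on $SO(3)\times\mathbb R^6$, 11 minutes on $SE_2(3)$, and 33 minutes with (14). At the last of these times, $\delta$ is still below two degrees.

**Remark 2 (Inflating the Covariance).** One can restore a NEES of one by using the exact covariance, at the price of larger confidence regions. By Appendix B, the limiting covariances for $SE_2(3)$ and for (14) are respectively
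$$\operatorname{diag}\Big(I_7,\ 1+\frac{\lambda^2}{24},\ 1+\frac{\lambda^2}{120}\Big),\qquad \operatorname{diag}\Big(I_7,\ 1+\frac{2\lambda^2}{3675},\ 1+\frac{19\lambda^2}{14700}\Big).$$
The second ellipsoid is smaller for every $\lambda>0$. The ratio of volumes tends to about 22 as $\lambda\to\infty$.

## VII. Conclusion

With isotropic gyro noise and small noise amplitude, the error of a preintegrated factor is skewed in exponential coordinates for every motion except free fall, and no covariance compensates for it. Preintegrating one additional quadratic map removes the leading defect. In the gravity-dominated limit with isotropic noises, this reduces the excess NEES by a larger factor than the passage from $SO(3)\times\mathbb R^6$ to $SE_2(3)$ did.

The results are theoretical, and at the noise levels of Section VI-B the gain matters over minutes rather than seconds. We have not treated uncertain biases, nor the sign of the handedness under anisotropic gyro noise.

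## Appendix

### A. Proof of Lemma 1

After whitening, $X_i$ is the Wiener integral of the $i$-th member of an orthonormal family. Let $D_i$ be the Malliavin derivative in that direction. Then $D_iX_k=\delta_{ik}$, and the adjoint of $D_i$ is $D_i^*=X_i-D_i$.

Write $F=X+\varepsilon U$ with $U=V+O(\varepsilon)$, and put $F_s=X+sU$ for $0\le s\le\varepsilon$. Let $DU=(D_iU_k)$. Define $\tau=\tau_0(\varepsilon^2|DU|^2)$, with the Frobenius norm, where $\tau_0$ is a smooth cutoff equal to one on $[0,1/8]$ and zero on $[1/4,\infty)$. By Markov's and Hölder's inequalities, $1-\tau=O(\varepsilon^n)$ for every $n$.

On the event $\{\varepsilon|DU|\le1/2\}$, the matrix $P_s=I+s\,DU$ has an inverse of norm at most 2. Let $\varphi$ be smooth and compactly supported. For a smooth functional $G$ vanishing off this event, the chain rule gives
$$\mathbb E[\partial_k\varphi(F_s)\,G]=\mathbb E\Big[\varphi(F_s)\sum_iD_i^*\big((P_s^{-1})_{ki}G\big)\Big].$$
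The new weight also vanishes off the event. Applying the identity twice, starting from $G=\tau U_kU_l$, shows that
$$\Big|\frac{d^2}{ds^2}\mathbb E[\tau\varphi(F_s)]\Big|\le\text{const}\cdot\|\varphi\|_\infty,$$
with a constant controlled by the bounds on $U$. The first derivative at $s=0$ is
$$\mathbb E\Big[\varphi(X)\sum_iD_i^*(\tau U_i)\Big]=\mathbb E\Big[\varphi(X)\sum_iD_i^*V_i\Big]+O(\varepsilon)\|\varphi\|_\infty .$$
The main term equals $\mathbb E[\nabla\varphi(X)\cdot m(X)]=\mathbb E[\varphi(X)h(X)]$. Taylor's formula proves the claim for these $\varphi$, which suffice to compute the total variation norm of a finite signed measure. ∎

### B. The Constants in (21)

For a symmetric kernel $K\in L^2([0,1]^2)$, put
$$\mathcal I(K)=\sum_{i=1,2}\iint_{s<t}K(s,t)\,dW_s^i\,dW_t^i .$$
These variables are centered and orthogonal to linear functionals of $W$, and $\mathbb E[\mathcal I(K)\mathcal I(K')]=\langle K,K'\rangle$. Conditioning on $Z$ replaces $K$ by its orthogonal projection onto the span of the $L_j\otimes L_l$ with $j,l\le2$. Here
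$$L_0=1,\qquad L_1=\sqrt3(2t-1),\qquad L_2=\sqrt5(6t^2-6t+1).$$

By Itô's formula, $z'_k=-\int_0^1 tL_k\,dt+\mathcal I(K_k')$ with $K'_k(s,t)=-\int_{\max(s,t)}^1L_k$. The squared means are $1/4$ and $1/12$. The squared kernel norms are $1/6$ and $1/10$. Their sum is $3/5$.

Next, $z_k=\mathcal I(K_k)$ with
$$K_0=\tfrac12|t-s|,\qquad K_1=\tfrac{\sqrt3}2|t-s|(s+t-1).$$
We have $\|K_0\|^2=1/24$ and $\|K_1\|^2=1/120$, whose sum is $1/20$. Polynomial integration gives the matrices $(\langle K_k,L_j\otimes L_l\rangle)_{j,l\le2}$ for $k=0$ and $k=1$:
$$\begin{pmatrix}\frac16&0&\frac1{12\sqrt5}\\[2pt]0&-\frac1{10}&0\\[2pt]\frac1{12\sqrt5}&0&-\frac1{42}\end{pmatrix},\qquad\begin{pmatrix}0&\frac1{20}&0\\[2pt]\frac1{20}&0&-\frac1{14\sqrt5}\\[2pt]0&-\frac1{14\sqrt5}&0\end{pmatrix}.$$
Subtracting their squared Frobenius norms,
$$\mathbb E(z_0'')^2=\frac1{24}-\frac1{36}-\frac1{100}-\frac1{1764}-\frac1{360}=\frac2{3675},$$
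$$\mathbb E(z_1'')^2=\frac1{120}-\frac1{200}-\frac1{490}=\frac{19}{14700}.$$
The sum is $9/4900$. Finally, $K_0$ is even and $K_1$ is odd under $(s,t)\mapsto(1-s,1-t)$, and the projection preserves this parity. Thus the two components of $z$ are uncorrelated, as are those of $z''$.

## References

[1] M. Brossard, A. Barrau, P. Chauchat, S. Bonnabel, "Associating uncertainty to extended poses for on Lie group IMU preintegration with rotating Earth," arXiv:2007.14097.

[2] C. Forster, L. Carlone, F. Dellaert, D. Scaramuzza, "On-manifold preintegration for real-time visual-inertial odometry," *IEEE Trans. Robotics*, 2017.

[3] A. Long, K. Wolfe, M. Mashner, G. Chirikjian, "The banana distribution is Gaussian: a localization study with exponential coordinates," *Robotics: Science and Systems*, 2012.

[4] Y. Wang, G. Chirikjian, "Nonparametric second-order theory of error propagation on motion groups," *Int. J. Robotics Research*, 2008.

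[5] T. Barfoot, P. Furgale, "Associating uncertainty with three-dimensional poses for use in estimation problems," *IEEE Trans. Robotics*, 2014.

[6] J. Ye, A. Jayaraman, G. Chirikjian, "Uncertainty propagation on unimodular matrix Lie groups," arXiv:2312.03348.

[7] "Higher-order uncertainty propagation for correlated poses on matrix Lie groups," arXiv:2612.08074.

[8] G. Delama, A. Fornasier, R. Mahony, S. Weiss, "Equivariant IMU preintegration with biases: a Galilean group approach," arXiv:2411.05548.

[9] E. Cornish, R. Fisher, "Moments and cumulants in the specification of distributions," *Revue de l'Institut International de Statistique*, 1938.

[10] J. Horwood, A. Poore, "Gauss von Mises distribution for improved uncertainty realism in space situational awareness," *SIAM/ASA J. Uncertainty Quantification*, 2014.

[11] S. Watanabe, "Analysis of Wiener functionals (Malliavin calculus) and its applications to heat kernels," *Ann. Probab.*, 1987.

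[12] N. Yoshida, "Asymptotic expansions of maximum likelihood estimators for small diffusions via the theory of Malliavin–Watanabe," *Probab. Theory Related Fields*, 1992.

[13] J. Foster, T. Lyons, H. Oberhauser, "An optimal polynomial approximation of Brownian motion," *SIAM J. Numer. Anal.*, 2020.

[14] O. Rønning, U. Saqib, A. Wąsowski, "You should be properly scoring your odometry," arXiv:2609.25900.

[15] D. Guo, S. Shamai, S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Information Theory*, 2005.
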